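\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fp}{\stackrel{p}{\rightarrow}}

\begin{document}
\sloppy
\title[Memory of stable ARTFIMA time series]{The amount and the length of memory in ARTFIMA time series with stable innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A tempered fractional time series with a small tempering parameter $\lambda$ is said to have semi-long memory. This paper determines how much such a series remembers, and for how long, when its innovations are $\alpha$-stable with $0<\alpha<2$. Put $\kappa=1/\alpha-1/2$. The mutual information between past and future is $\frac{\kappa^2}{6\pi^2}\log^3(1/\lambda)+O(\log^2(1/\lambda))$. The strong mixing and absolute regularity coefficients fall abruptly from their largest possible values to zero at the lag $\frac{\kappa}{\pi\lambda}\log(1/\lambda)$. Both constants are the same for every non-integer memory parameter and every ARMA part. We also obtain the block entropy of the untempered stable ARFIMA model, a heavy-tailed counterpart of the Fisher--Hartwig formula.
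\end{abstract}

\maketitle

\section{Introduction}
The ARFIMA model with stable innovations goes back to Kokoszka and Taqqu \cite{KT}, who described its dependence by the co-difference. Kabala and Sabzikar \cite{KS} studied the tempered version, the stable ARTFIMA$(p,d,\lambda,q)$ model. They found that its co-difference decays exponentially on the time scale $1/\lambda$, and they regarded the model with small $\lambda$ as semi-long range dependent. The same scale separates the limit theorems for partial sums in Sabzikar and Surgailis \cite{SS} and Yu \cite{Yu}. Other measures of dependence for stable moving averages are studied in \cite{PTA,MORS}. All these results concern pairs of observations or linear statistics. They do not tell how strongly the whole future depends on the whole past. General mixing bounds for linear processes \cite{PT} address this question for a fixed model, but only from above.

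For Gaussian series the question belongs to the theory of Toeplitz determinants, see \cite{IR,Li,FR}. By the strong Szeg\H{o} theorem, the mutual information between the past and the future of a Gaussian ARTFIMA series is $\frac{d^2}{2}\log(1/\lambda)+O(1)$. By the Fisher--Hartwig formula \cite{FH,Widom}, the entropy of $n$ values of a Gaussian ARFIMA series exceeds its linear part by $\frac{d^2}{2}\log n+O(1)$. To our knowledge no counterpart of either formula has been found for infinite variance, where the joint densities are not explicit.

This paper gives such counterparts, and they are of a different order. Put
\begin{equation}\label{constants}
\kappa=\frac1\alpha-\frac12,\qquad c_\alpha=\frac{\kappa^2}{6\pi^2},\qquad k_*(\lambda)=\frac{\kappa}{\pi\lambda}\log\frac1\lambda .
\end{equation}
For all $\alpha\in(0,2)$ and all non-integer $d$ we prove the following.
\begin{itemize}
\item[(1)] The past and the future share $c_\alpha\log^3(1/\lambda)+O(\log^2(1/\lambda))$ nats of information. In the stationary untempered model, the entropy of $n$ values exceeds its linear part by $c_\alpha\log^3(n/\log n)+O(\log^2n)$. Both statements are cases of one formula that is uniform in $n$ and $\lambda$.
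\item[(2)] The memory ends abruptly at the lag $k_*(\lambda)$. Across a gap of length $(1-\epsilon)k_*$, the past predicts some future event of probability close to $1/2$ almost without error. Across a gap of length $(1+\epsilon)k_*$, past and future are asymptotically independent in total variation.
\end{itemize}
Thus the series remains maximally dependent at lags where the normalized co-difference has already tended to zero.

The proofs start from the fact that the past enters the future residuals through a Cauchy matrix. We bound the information from both sides by minors of this matrix. For this we use the variational bounds of Haussler and Opper \cite{HO} and an entropy perturbation argument in the manner of Polyanskiy and Wu \cite{PW}. The minors are estimated by logarithmic potential theory with an external field \cite{ST}. The square-root spacing of nodes in our lower bound comes from rational approximation of $x^\gamma$ \cite{Newman,Ganelius,TNW}. Approximating Cauchy matrices by means of rational functions is also classical, see \cite{BT}.

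Section \ref{model} defines the model and gives the Cauchy representation. Section \ref{dependence} computes the information between past and future, and Section \ref{mixing} locates the mixing cutoff. Section \ref{forecast} applies the results to forecasting and invertibility. The proofs are in the Appendix, Section \ref{proofs}.

\section{The ARTFIMA model with heavy-tailed innovations}\label{model}
Let $B$ be the backward shift. The tempered fractional integral of order $d$ is
\[
(1-e^{-\lambda}B)^{-d}=\sum_{j=0}^\infty\omega_{-d}(j)e^{-\lambda j}B^j,\qquad \omega_{-d}(j)=\frac{\Gamma(j+d)}{\Gamma(d)\Gamma(j+1)} .
\]
Two assumptions are in force throughout.

{\bf Assumption 1:} The innovations $\{Z(t)\}_{t\in\mathbb Z}$ are i.i.d.\ with an even, twice continuously differentiable density $f$. For some $\alpha\in(0,2)$ and all $x$,
\[
c(1+|x|)^{-1-\alpha}\le f(x)\le C(1+|x|)^{-1-\alpha},\qquad |f'(x)|+|f''(x)|\le Cf(x).
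\]

Every symmetric $\alpha$-stable law satisfies Assumption 1, since its density is smooth and positive, $f(x)\sim c|x|^{-1-\alpha}$, and $f^{(j)}(x)=O(|x|^{-1-\alpha-j})$ \cite[Chapter 2]{Zol}. So does Student's law with $\alpha$ degrees of freedom.

{\bf Assumption 2:} The real polynomials $\Phi$ and $\Theta$, of degrees $p$ and $q$, have no zeros in $\{|z|\le1\}$, and $\Phi(0)=\Theta(0)=1$. The parameter $d\in\mathbb R$ is not an integer. Either $0<\lambda\le 1/2$, or $\lambda=0$ and $d<1-1/\alpha$.

\begin{defn}
The ARTFIMA$(p,d,\lambda,q)$ series is
\[
X(t)=\frac{\Theta(B)}{\Phi(B)}X_0(t),\qquad X_0(t)=(1-e^{-\lambda}B)^{-d}Z(t).
\]
For $\lambda=0$ it is the ARFIMA$(p,d,q)$ series.
\end{defn}

The moving average coefficients belong to $\ell^\alpha$, so the series converge a.s. For $\lambda>0$ the inverse filters have exponentially decaying coefficients, and hence $X$, $X_0$ and $Z$ generate the same past $\sigma$-fields, compare \cite{KS}.

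The letters $c,C$ denote positive constants that may change from line to line. They may depend on $f,d,\Phi,\Theta$ and on auxiliary parameters fixed in a proof. They never depend on $\lambda$ or on the lengths $n,m,k$ of blocks and gaps. The same holds for the constants implied by $O(\cdot)$ and $\asymp$.

\begin{prop}\label{kernel}
For $t\ge1$ let $Y(t)=\sum_{j=0}^{t-1}\omega_d(j)e^{-\lambda j}X_0(t-j)$. Then
\begin{equation}\label{cauchy}
Y(t)=Z(t)+\sum_{s=0}^\infty K(t,s)Z(-s),\qquad K(t,s)=\frac{u(t)v(s)e^{-\lambda(t+s)}}{t+s},
\end{equation}
where
\[
u(t)=\frac{\Gamma(t-d)}{\Gamma(1-d)\Gamma(t)},\qquad v(s)=\frac{\Gamma(s+1+d)}{\Gamma(d)\Gamma(s+1)} .
\]
Moreover $|u(t)|\asymp t^{-d}$ for $t\ge1$ and $|v(s)|\asymp(1+s)^d$ for $s\ge0$.
\end{prop}

\begin{rem}
Formula \eqref{cauchy} suggests the role of $\kappa$. The largest of $s$ innovations has size $s^{1/\alpha}$, so it moves the residuals at times $t\asymp s$ by about $s^{1/\alpha-1}$. A median of $s$ residuals has error $s^{-1/2}$. The ratio is $s^\kappa$. At this signal-to-noise ratio one can separate about $\log s$ large shocks in each dyadic range of lags, and read about $\log s$ digits of each. Summing over the dyadic ranges gives the cube of a logarithm.
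\end{rem}

\section{Dependence structure: information between past and future}\label{dependence}
We write $h$ for differential entropy, $H$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information, all in nats. Define
\begin{equation}\label{In}
\begin{split}
I_n(\lambda)&=h(X(1),\dots,X(n))-n\,h(Z(0))\\
&=I\big(\{Z(t)\}_{t\le0};X(1),\dots,X(n)\big),
\end{split}
\end{equation}
and $I_\infty(\lambda)=\lim_nI_n(\lambda)$. For $\lambda>0$ this is the information between the past of $X$ and its next $n$ values, also called excess entropy or predictive information \cite{BNT}. Corollary \ref{corforecast} shows that the same is true for $\lambda=0$.

Let $\bZ=(Z(1),\dots,Z(n))$. For a random vector $R$ that is independent of $\bZ$ and has $\E\log(1+|R|)<\infty$, put
\[
\cI(R)=I(R;R+\bZ)=h(R+\bZ)-h(\bZ).
\]
The first lemma replaces the Gaussian determinant formula by inequalities.

\begin{lemma}\label{info}
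Let $R,e,\zeta$ have finite logarithmic moments and be jointly independent of $\bZ$. There are constants $C$ and $n_0$, depending only on $f$, such that the following hold.
\begin{itemize}
\item[(a)] $|\cI(R+e)-\cI(R)|\le C\sum_t\E\log(1+|e(t)|)$.
\item[(b)] If $\zeta$ is scalar and $w\in\mathbb R^n$ is fixed, then
\[
|\cI(R+\zeta w)-\cI(R)|\le C+C\,\E\log(1+|\zeta|\,\|w\|_1).
\]
\item[(c)] If $\E RR'\le\Sigma$ as quadratic forms, then $\cI(R)\le\frac12\log\det({\rm Id}+C\Sigma)$.
\item[(d)] Let $\zeta\in\mathbb R^r$ have a density bounded by $\bar p$, and let $M$ be an $n\times r$ matrix. Let $T_1,\dots,T_r$ be disjoint sets of row indices with $|T_i|\ge n_0$. Then
\[
\cI(M\zeta)\ge\min_{t_i\in T_i}\log\big|\det[M(t_i,j)]_{i,j\le r}\big|+\frac12\sum_{i=1}^r\log|T_i|-\log\bar p-Cr .
\]
\end{itemize}
\end{lemma}

For a nearly square section of the matrix $K$, the upper and lower bounds match.

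\begin{lemma}\label{core}
Fix $A>0$. Let $m\ge2$, $m\le m_1,m_2\le2m$ and $\lambda m\le A\log m$. Let $R(t)=\sum_{0\le s<m_2}K(t,s)Z(-s)$ for $1\le t\le m_1$. Then
\[
\cI(R)=c_\alpha\log^3\Big(\frac m{\log m}\Big)+O(\log^2m).
\]
\end{lemma}

Our first main result follows. We read $n^{-1}\log n$ as $0$ when $n=\infty$.

\begin{theorem}\label{main}
Let $3\le n\le\infty$ and
\[
\Lambda=\log\frac1{\lambda+n^{-1}\log n}.
\]
There are constants $C$ and $\Lambda_0$ such that, whenever $\Lambda_0\le\Lambda<\infty$,
\begin{equation}\label{maineq}
\big|I_n(\lambda)-c_\alpha\Lambda^3\big|\le
\begin{cases}
C\Lambda^2,&d<1-1/\alpha,\\
C\Lambda^2+C\log(1/\lambda),&d\ge1-1/\alpha .
\end{cases}
\end{equation}
In particular, for every non-integer $d$, as $\lambda\to0$,
\[
I\big(\{X(t)\}_{t\le0};\{X(t)\}_{t\ge1}\big)=\frac{(2-\alpha)^2}{24\pi^2\alpha^2}\log^3\frac1\lambda+O\Big(\log^2\frac1\lambda\Big).
\]
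For the ARFIMA series, as $n\to\infty$,
\[
h(X(1),\dots,X(n))=n\,h(Z(0))+c_\alpha\log^2n\,(\log n-3\log\log n)+O(\log^2n).
\]
\end{theorem}

The next theorem shows how this information is spread over the lags. Let
\[
J_k(\lambda)=I\big(\{X(t)\}_{t\le-k};\{X(t)\}_{t\ge1}\big).
\]

\begin{theorem}\label{gap}
As $\lambda\to0$, uniformly in $2\le k\le k_*(\lambda)$,
\[
J_k(\lambda)=c_\alpha\Big[\log^3\frac1\lambda-\log^3\frac k{\log k}\Big]+O\Big(\log^2\frac1\lambda\Big).
\]
In particular, for $0<\theta\le1$, the fraction of the information that survives a gap of length $\lfloor\lambda^{-\theta}\rfloor$ tends to $1-\theta^3$.
\end{theorem}

\begin{rem}
For Gaussian innovations and $p=q=0$ one has $I_\infty(\lambda)=-\frac{d^2}2\log(1-e^{-2\lambda})$, so the leading constant measures $d$. For $\alpha<2$ it measures only the tail index. Theorem \ref{main} applies in particular when $d<1-2/\alpha$, where the co-difference is summable even without tempering. It also applies when $d>1-1/\alpha$, which is the range of the solar flare fit in \cite{KS}. The statements are asymptotic, and $c_\alpha$ is small when $\alpha$ is close to $2$.
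\end{rem}

\section{Mixing and the length of the memory}\label{mixing}
Let $\mathsf a_k(\lambda)$ be the strong mixing coefficient, that is, the supremum of $|\PP(E\cap F)-\PP(E)\PP(F)|$ over $E\in\sigma(X(t),t\le-k)$ and $F\in\sigma(X(t),t\ge1)$. Let $\mathsf b_k(\lambda)$ be the coefficient of absolute regularity, that is, the total variation distance between the joint law of these two parts of the series and the product of their laws. Both are nonincreasing in $k$. Also $\mathsf a_k\le1/4$ and $2\mathsf a_k\le\mathsf b_k\le1$.

Both halves of the cutoff theorem use one rational function. Fix $a>0$ and $\eta\in(0,1/4)$. Put $L=\log(1/\lambda)$, $\xi=aL$, and
\[
\cN(y)=\int_y^\xi\frac{\sqrt{\xi^2-z^2}}{\pi z}\,dz\quad(0<y\le\xi),\qquad
\Psi(x)=\int_0^x\sqrt{(1-\xi^2/z^2)_+}\,dz .
\]
Let $r=\lfloor\cN(\lambda^{2\eta})\rfloor-1$, so that $r=O(L^2)$. For $1\le j\le r$ define the window
\[
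W_j=\{y:j\le\cN(y)\le j+1/2\}\subset[\lambda^{2\eta},\xi].
\]
Since $|y\cN'(y)|\le\xi/\pi$, the windows and the spaces between them all have length at least $\pi/(2\xi)$ in the variable $\log y$.

\begin{lemma}\label{blaschke}
There is a constant $C_0$ such that the following holds for all small $\lambda$. Choose any $y_j\in W_j$, and put
\[
\cB(x)=\prod_{j=1}^r\frac{x-y_j}{x+y_j}.
\]
Then
\begin{itemize}
\item[(a)] $e^{-x}|\cB(x)|\le L^{C_0}e^{-\pi\xi/2-\Psi(x)}$ for all $x\ge\lambda^\eta$;
\item[(b)] $e^{-x}|\cB(x)|\ge L^{-C_0}e^{-\pi\xi/2-\Psi(x)}$ if $x>0$ and $\min_j|\log(x/y_j)|\ge1/(2\xi)$;
\item[(c)] $e^{-y_j}|\cB'(y_j)|\ge L^{-C_0}e^{-\pi\xi/2}$ for every $j$.
\end{itemize}
\end{lemma}

Our second main result identifies $k_*(\lambda)$ in \eqref{constants} as the length of the memory.

\begin{theorem}\label{cutoff}
Fix $\epsilon\in(0,1)$ and let $\lambda\to0$.
\begin{itemize}
\item[(a)] If $k\le(1-\epsilon)k_*(\lambda)$, then $\mathsf a_k(\lambda)\to1/4$ and $\mathsf b_k(\lambda)\to1$.
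\item[(b)] If $k\ge(1+\epsilon)k_*(\lambda)$, then $\mathsf a_k(\lambda)\to0$ and $\mathsf b_k(\lambda)\to0$.
\end{itemize}
\end{theorem}

\begin{rem}
Let $p=q=0$ and $\psi_j=\omega_{-d}(j)e^{-\lambda j}$. The co-difference is
\[
\tau(k)=\sum_{j\ge0}\big(|\psi_j|^\alpha+|\psi_{j+k}|^\alpha-|\psi_j-\psi_{j+k}|^\alpha\big).
\]
It satisfies $|\tau(k)|\le2\sum_j|\psi_j\psi_{j+k}|^{\alpha/2}$, see \cite[(3.7)]{PTA}. By the Cauchy--Schwarz inequality, $\tau(k)/\tau(0)\to0$ as soon as $\lambda k\to\infty$. So throughout the range $1/\lambda\ll k\le(1-\epsilon)k_*$ the co-difference is negligible, while the mixing coefficients tend to their largest possible values.
\end{rem}

\section{An application to forecasting}\label{forecast}
A forecaster who knows all past innovations predicts $X(n+1)$ by a shift of the density $f$, with expected logarithmic loss $h(Z(0))$. The best density forecast based on $X(1),\dots,X(n)$ has the additional loss
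\[
\varepsilon_n(\lambda)=h\big(X(n+1)\mid X(1),\dots,X(n)\big)-h(Z(0))=I_{n+1}(\lambda)-I_n(\lambda).
\]
For the Gaussian ARFIMA$(0,d,0)$ series, the partial autocorrelations $d/(n-d)$ of Hosking \cite{Hosking} give $\varepsilon_n\sim d^2/(2n)$. Heavy tails change this order.

\begin{cor}\label{corforecast}
Let $d<1-1/\alpha$.
\begin{itemize}
\item[(a)] There is $c>0$ such that $\varepsilon_n(\lambda)\asymp n^{-1}\log^2n$ for all large $n$, uniformly in $0\le\lambda\le c\,n^{-1}\log n$.
\item[(b)] For $\lambda=0$, the innovation $Z(t)$ is a.s.\ a measurable function of $\{X(s)\}_{s\le t}$.
\end{itemize}
\end{cor}

The linear inversion formula in \cite{KT} is for $|d|<1-1/\alpha$, and hence for $\alpha>1$. Part (b) gives an inverse, not necessarily linear, for all $\alpha\in(0,2)$ and all non-integer $d<1-1/\alpha$.

\section{Appendix}\label{proofs}
We first record some consequences of Assumption 1. The first two derivatives of $\log f$ are bounded, and $\int f'=0$. Together with the two-sided bound on $f$, this gives
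\begin{gather}
|\log f(x+y)-\log f(x)|\le C\log(1+|y|),\label{loglip}\\
\int f(x)\log\frac{f(x)}{f(x+y)}\,dx\le Cy^2.\label{KL}
\end{gather}
Next, there is $\gamma>0$ such that
\begin{equation}\label{aff}
\begin{gathered}
b(y):=\int\sqrt{f(x)f(x+y)}\,dx\le(1+y^2)^{-\gamma},\\
|\E e^{iyZ(0)}|\le(1+|y|^\alpha)^{-\gamma}.
\end{gathered}
\end{equation}
Indeed, both left sides are continuous and less than $1$ for $y\ne0$. Near $0$ we have $1-b(y)=\frac12\|\sqrt f(\cdot+y)-\sqrt f\|_2^2\ge cy^2$ by Fatou's lemma, and $1-\E\cos yZ(0)\ge c|y|^\alpha$ by the lower bound on $f$. For large $|y|$ the left sides are at most $2\PP(|Z(0)|>|y|/2)^{1/2}$ and $\|f'\|_1/|y|$, respectively.

Finally, let $\zeta=\sum_sc_sZ(s)$, where the $c_s$ lie in a Hilbert space. We call $\sigma=(\sum_s\|c_s\|^\alpha)^{1/\alpha}$ the \emph{scale} of $\zeta$. Truncate each term at level $x$, and apply Chebyshev's inequality to the sum of the truncated terms, which are symmetric. This gives
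\begin{equation}\label{tail}
\PP(\|\zeta\|>x)\le C(\sigma/x)^\alpha,\qquad \E\|\zeta\|^{\alpha/2}\le C\sigma^{\alpha/2},
\end{equation}
and therefore
\begin{equation}\label{logmom}
\E\log(1+\|\zeta\|)\le C\min\{\sigma^{\alpha/2},\log(2+\sigma)\}.
\end{equation}

We shall use Cauchy's formula
\begin{equation}\label{det}
\det\Big[\frac1{t_i+s_j}\Big]=\frac{\prod_{i<j}(t_j-t_i)(s_j-s_i)}{\prod_{i,j}(t_i+s_j)}
\end{equation}
and the function
\[
g(x)=\log\coth\frac{|x|}2=2\sum_{l\ \rm odd}\frac{e^{-l|x|}}l .
\]
It satisfies $g(\log t-\log s)=\log\frac{t+s}{|t-s|}$ and $\int_{\mathbb R}g=\pi^2/2$. For $x>0$ we have $g(x)\ge\log(2/x)$, $g'(x)=-1/\sinh x$ and $0<g''(x)\le Cx^{-2}$.

\medskip
{\it Proof of Proposition \ref{kernel}:}
The two filters are inverse to each other, so the innovations with positive index contribute $Z(t)$ to $Y(t)$. With $N=t+s$, the coefficient of $Z(-s)$ is $e^{-\lambda N}\sum_{j<t}\omega_d(j)\omega_{-d}(N-j)$. For $0\le j\le N$ put
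\[
G_j=-\frac{j\,\omega_d(j)\,(N-j+1)\,\omega_{-d}(N-j+1)}{dN}.
\]
The recursions $(j+1)\omega_{\pm d}(j+1)=(j\mp d)\omega_{\pm d}(j)$ give $G_{j+1}-G_j=\omega_d(j)\omega_{-d}(N-j)$. Hence the sum equals $G_t-G_0=u(t)v(s)/N$. Since $d$ is not an integer, $u$ and $v$ do not vanish. Their orders follow from Stirling's formula.
\hfill$\Box$

\medskip
{\it Proof of Lemma \ref{info}:}
Write $f_x(y)=\prod_tf(y_t-x_t)$.

(a) By \eqref{loglip}, the density $\bar f=\E f_R$ of $R+\bZ$ satisfies
\[
|\log\bar f(y+x)-\log\bar f(y)|\le C\sum_t\log(1+|x_t|).
\]
Gibbs' inequality then gives
\[
h(R+e+\bZ)\le-\E\log\bar f(R+e+\bZ)\le h(R+\bZ)+C\sum_t\E\log(1+|e(t)|).
\]
Exchanging the roles of $R$ and $R+e$ gives the other inequality.

(b) We may assume $\|w\|_1=1$. By (a), replacing $\zeta$ with its integer part $N$ changes $\cI$ by at most $C$. With $V=R+\bZ$,
\[
h(V+Nw)\le h(V\mid N)+H(N)\le h(V)+H(N),
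\]
and likewise with $V$ and $V+Nw$ exchanged. Gibbs' inequality with weights proportional to $(1+|j|)^{-2}$ gives $H(N)\le C+2\E\log(1+|N|)$.

(c) Let $\tilde R\sim N(0,\Sigma)$ be independent of everything else, and let $\tilde\E$ integrate over $\tilde R$ only. By \eqref{KL}, the relative entropy satisfies $D(f_x\|f_y)\le\frac a2|x-y|^2$ for a constant $a$. Mutual information is at most the mean relative entropy with respect to any fixed density, and the map $\phi\mapsto\log\tilde\E e^\phi$ is convex. Hence, as in \cite{HO},
\[
\begin{split}
\cI(R)&\le\E D(f_R\|\tilde\E f_{\tilde R})\le-\E\log\tilde\E e^{-a|R-\tilde R|^2/2}\\
&=\tfrac12\log\det({\rm Id}+a\Sigma)+\tfrac a2\,\E R'({\rm Id}+a\Sigma)^{-1}R .
\end{split}
\]
If $x_i$ are the eigenvalues of $a\Sigma$, this is at most $\frac12\sum_i[\log(1+x_i)+x_i/(1+x_i)]$. Each bracket is at most $\log(1+3x_i)$, because $y\le\log(1+2y)$ on $[0,1]$.

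(d) Let $V=M\zeta+\bZ$, and let $\tilde\zeta$ be an independent copy of $\zeta$. The function $\sqrt{f_{M\zeta}(V)}\big/\tilde\E\sqrt{f_{M\tilde\zeta}(V)}$ has mean one under the product of the laws of $\zeta$ and $V$. The variational formula for relative entropy and Jensen's inequality give
\[
\cI(M\zeta)\ge-\E\log\tilde\E\sqrt{\frac{f_{M\tilde\zeta}(V)}{f_{M\zeta}(V)}}
\ge-\log\Big(\bar p\int_{\mathbb R^r}\prod_tb((Mx)_t)\,dx\Big).
\]
Since $b\le1$, the inequality of arithmetic and geometric means gives
\[
\prod_tb((Mx)_t)\le\prod_{i=1}^r\frac1{|T_i|}\sum_{t\in T_i}b((Mx)_t)^{|T_i|}.
\]
After expansion, the right side is an average over $(t_1,\dots,t_r)\in T_1\times\dots\times T_r$. Each term has integral $|\det[M(t_i,j)]|^{-1}\prod_i\int b^{|T_i|}$. For $N\ge1/\gamma$, \eqref{aff} gives
\[
\int b^N\le\int(1+\gamma Ny^2)^{-1}dy=\pi(\gamma N)^{-1/2}.
\]
This proves (d) with $n_0=\lceil1/\gamma\rceil$.
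\hfill$\Box$

\medskip
{\it Proof of Lemma \ref{core}:}
For bounded $m$ the claim follows from Lemma \ref{info}(a), so let $m$ be large. In this proof $L=\log m$ and $\ell=\log(m/L)$. If $U$ is a function of the past innovations, $\cI(R\mid U)$ denotes the mean of $\cI$ over the conditional laws of $R$ given $U$. Conditioning reduces entropy, so $\cI(R\mid U)\le\cI(R)$. If $U$ is discrete, then also $\cI(R)\le\cI(R\mid U)+H(U)$.

\emph{Step 1: a lower bound by minors.} Put
\[
w(x)=\pi\sqrt{2x/\kappa},\qquad r=\Big\lfloor\frac{\kappa\ell^2}{2\pi^2}\Big\rfloor-1,\qquad \rho_i=\frac1{w'(i+1)}=\frac{\kappa\,w(i+1)}{\pi^2}.
\]
Then $w(r+1)\le\ell$ and $\rho_i\asymp\sqrt i$. For $1\le i\le r$ let $T_i$ be the set of integers in $[Le^{w(i)},Le^{w(i+1/2)}]$. These sets are disjoint subsets of $[1,m)$, and
\begin{equation}\label{cellsize}
|T_i|\asymp Le^{w(i)}/\rho_i\ge cL .
\end{equation}
Let $s_i$ be the position of the largest of the values $|Z(-s)|$, $s\in T_i$, and let $M_i$ be the second largest of these values.

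Condition on $s_1,\dots,s_r$ and on all past innovations other than the $\zeta_i=Z(-s_i)$. The $\zeta_i$ are then independent. The density of $\zeta_i$ is proportional to $f(x)1\{|x|>M_i\}$, so it is bounded by $C/(1+M_i)$. Splitting $T_i$ into two halves shows that
\[
\PP\big(1+M_i\le e^{-x}|T_i|^{1/\alpha}\big)\le2\exp(-ce^{\alpha x}),\qquad x\ge0 .
\]
Hence $\E\log(1+M_i)\ge\alpha^{-1}\log|T_i|-C$. Adding a constant vector does not change $\cI$, and $1/2+1/\alpha=1+\kappa$. So Lemma \ref{info}(d) gives
\begin{equation}\label{low1}
\cI(R)\ge(1+\kappa)\sum_i\log|T_i|+\min_{t_i,s_i\in T_i}\log\big|\det[K(t_i,s_j)]\big|-Cr .
\end{equation}

\emph{Step 2: the size of these minors.} Take any $t_i\in T_i$ and write $t_i=Le^{w(i+\epsilon_i)}$ with $0\le\epsilon_i\le1/2$. Since $w$ is concave, $\log(t_i/t_{i-l})\ge(l+\epsilon_i-\epsilon_{i-l})/\rho_i$ for $1\le l<i$. By Taylor's formula,
\[
g\Big(\log\frac{t_i}{t_{i-l}}\Big)\le g\Big(\frac l{\rho_i}\Big)-\frac{\epsilon_i-\epsilon_{i-l}}{\rho_i\sinh(l/\rho_i)}+\frac C{l^2}.
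\]
Fix $l$. The weights $1/(\rho_i\sinh(l/\rho_i))$ increase with $i$ and are at most $1/l$. Any sum of $\epsilon_i-\epsilon_{i-l}$ over consecutive $i$ is at most $l/2$ in absolute value. By summation by parts, the middle terms sum over $i$ to at most $1$ in absolute value. Also, since $g$ is convex and decreasing on $(0,\infty)$,
\[
\sum_{l\ge1}g(l/\rho)\le\rho\int_{1/(2\rho)}^\infty g\le\frac{\pi^2}4\rho-\frac12g\Big(\frac1{2\rho}\Big)\le\frac{\pi^2}4\rho-\frac12\log\rho .
\]
Therefore
\begin{equation}\label{energylow}
\sum_{i<j}\log\frac{t_j+t_i}{t_j-t_i}\le\sum_i\Big(\frac\kappa4w(i)-\frac12\log\rho_i\Big)+Cr ,
\end{equation}
and the same holds for any $s_i\in T_i$.

Since $|t_i-s_i|\le Ci^{-1/2}\min(t_i,s_i)$,
\[
\frac{(t_i+s_j)(t_j+s_i)}{(t_i+t_j)(s_i+s_j)}=1+\frac{(t_i-s_i)(t_j-s_j)}{(t_i+t_j)(s_i+s_j)}\le1+\frac C{\sqrt{ij}} .
\]
The product of these ratios over $i<j$ is at most $e^{Cr}$. Furthermore $|u(t_i)v(s_i)|\asymp1$, $t_i+s_i\asymp Le^{w(i)}$, and
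\[
\lambda\sum_i(t_i+s_i)\le2\lambda m\sum_ie^{-(r-i)/\rho_r}\le CL^2 .
\]
Now \eqref{det}, \eqref{energylow} and \eqref{cellsize} give
\[
\log\big|\det[K(t_i,s_j)]\big|\ge-\sum_i\Big(\log|T_i|+\frac\kappa2w(i)\Big)-CL^2 .
\]
Since $\rho_i\le CL$, we have $\log|T_i|\ge w(i)-C$. Substituting in \eqref{low1},
\[
\cI(R)\ge\frac\kappa2\sum_{i=1}^rw(i)-CL^2\ge\frac{\kappa r\ell}3-CL^2\ge c_\alpha\ell^3-CL^2 .
\]

\emph{Step 3: an upper bound by minors.} By Lemma \ref{info}(b) and \eqref{logmom}, deleting one row or one column of our section of $K$ changes $\cI$ by $O(L)$. At a cost of $O(L^2)$ we may therefore assume that all indices satisfy $L\le t,s\le2m$.

Divide $[L,2m]$ into $O(L^2)$ cells $[Le^{j/L},Le^{(j+1)/L})$, $j\ge0$. A cell that contains $s$ contains at most $3s/L$ integers. In particular the sum of $1/s$ over the integers of a cell is at most $3/L$. Let $S_j$ be the set of column indices in cell $j$. Let $U_j$ be the least nonnegative integer with
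\[
\sum_{s\in S_j}Z(-s)^2\le4^{U_j}|S_j|^{2/\alpha}.
\]
By \eqref{tail} with orthonormal coefficients, $\PP(U_j>x)\le C2^{-\alpha x}$. Hence $H(U_j)+\E U_j^2\le C$, and $U=(U_j)$ has entropy $O(L^2)$. Write $U(s)=U_j$ for $s$ in cell $j$.

Given $U$, the variables $Z(-s)$ are orthogonal by symmetry, and they are exchangeable within each $S_j$. Their conditional second moments are thus at most $4^{U_j}|S_j|^{2\kappa}\le C4^{U(s)}(s/L)^{2\kappa}$. Lemma \ref{info}(c) and the Cauchy--Binet formula give
\begin{equation}\label{up1}
\cI(R)\le CL^2+\frac12\,\E\log\sum_{|T|=|S|}(\det K_{T,S})^2\prod_{s\in S}C4^{U(s)}(s/L)^{2\kappa}.
\end{equation}
Here $K_{T,S}$ is the submatrix with rows $T$ and columns $S$, and the empty minor is $1$.

\emph{Step 4: separating rows from columns.} For $T=\{t_i\}$ and $S=\{s_i\}$ of equal size, put
\[
\Delta(T)=\prod_{i\ne j}\frac{|t_i-t_j|}{t_i+t_j},\qquad N(x)=\#\{i:\log t_i\le x\}-\#\{i:\log s_i\le x\}.
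\]
The function $N$ is supported in $[0,2L]$, and $\int N=\sum_i\log(s_i/t_i)$. Let $\chi(x)=1/(4\cosh^2(x/2))$ be the logistic density. Its Fourier transform $\pi y/\sinh\pi y$ is positive, and $\partial_x\partial_y\log(e^x+e^y)=-\chi(x-y)$. Integrating by parts in both variables,
\[
\log\prod_{i,j}\frac{(t_i+t_j)(s_i+s_j)}{(t_i+s_j)^2}=-\langle N,\chi*N\rangle .
\]
Let $\delta=d+\kappa/2$ and $\phi=\delta1_{[-2L,4L]}$. On $[0,2L]$ we have $\chi*\phi=\delta+O(m^{-2})$, and $\int|N|\le4mL$. Since $\langle N-\phi,\chi*(N-\phi)\rangle\ge0$,
\[
-\langle N,\chi*N\rangle\le-2\langle N,\chi*\phi\rangle+\langle\phi,\chi*\phi\rangle\le-2\delta\sum_i\log\frac{s_i}{t_i}+CL .
\]
By \eqref{det} it follows that
\[
\Big(\det\Big[\frac1{t_i+s_j}\Big]\Big)^2\prod_i\Big(\frac{s_i}{t_i}\Big)^{2\delta}\le e^{CL}\,\frac{\Delta(T)\Delta(S)}{\prod_it_is_i}.
\]
Also $u(t)^2v(s)^2(s/L)^{2\kappa}\le C(s/t)^{2\delta}(t/L)^\kappa(s/L)^\kappa$. So the sum in \eqref{up1} is at most $e^{CL}\mathcal Z_0\mathcal Z_U$, where
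\[
\mathcal Z_U=\sum_{S\subset\mathbb Z\cap[L,2m]}\Delta(S)\prod_{s\in S}\frac{C4^{U(s)}(s/L)^\kappa}s
\]
and $\mathcal Z_0$ is the same sum with $U=0$.

\emph{Step 5: the bound on $\mathcal Z_U$.} Let $g_L$ be the part of the series for $g$ with $l\le L$. It is positive definite, $g_L(0)\le\log L+C$, and $\pi^2/2-C/L\le\int g_L\le\pi^2/2$. The difference $g-g_L$ is nonnegative, and it is at least $c$ on $[-1/L,1/L]$.

Let $\mu$ be the counting measure of the points $\log(s/L)$, $s\in S$. These points lie in $[0,\ell']$, where $\ell'=\ell+1$. If $S$ has $n_j$ points in cell $j$, then
\begin{equation}\label{up2}
\log\Delta(S)\le-\iint g_L(x-y)\,\mu(dx)\mu(dy)+|S|(\log L+C)-c\sum_jn_j^2 .
\end{equation}
Define
\[
\rho(x)=\frac{\kappa x}{\pi^2}1_{[0,\ell']}(x)+C_1L\,1_{(\ell',\ell'+1]}(x).
\]
We claim that $2(g_L*\rho)(x)\ge\kappa x-C$ on $[0,\ell']$ if $C_1$ is a large constant. The convolution of $g_L$ with the function $\kappa y/\pi^2$ on the whole line equals $\kappa x\pi^{-2}\int g_L\ge\kappa x/2-C$. Omitting $y<0$ increases it. Since $g_L(z+i)\le e^{-i}g_L(z)$ for $z,i\ge0$, the range $y>\ell'$ contributes at most
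\[
\frac\kappa{\pi^2}\sum_{i\ge0}e^{-i}(\ell'+i+1)\int_{\ell'}^{\ell'+1}g_L(y-x)\,dy .
\]
The second term of $\rho$ makes up for this, which proves the claim.

By positive definiteness and Young's inequality,
\[
\begin{split}
-\iint g_L(x-y)\,\mu(dx)\mu(dy)&\le-2\int(g_L*\rho)\,d\mu+\frac{\pi^2}2\int\rho^2\\
&\le-\kappa\sum_{s\in S}\log\frac sL+C|S|+c_\alpha\ell^3+CL^2 .
\end{split}
\]
Insert this in \eqref{up2} and sum over $S$ cell by cell. The factor $L^{|S|}$ is absorbed by the bound $3/L$ on the sum of $1/s$ over a cell. We obtain
\[
\mathcal Z_U\le e^{c_\alpha\ell^3+CL^2}\prod_j\sum_{i\ge0}(C4^{U_j})^ie^{-ci^2}\le\exp\Big(c_\alpha\ell^3+CL^2+C\sum_jU_j^2\Big).
\]
The same bound holds with $U=0$. Since $\sum_j\E U_j^2\le CL^2$, \eqref{up1} gives $\cI(R)\le c_\alpha\ell^3+CL^2$.
\hfill$\Box$

\medskip
{\it Proof of Theorem \ref{main}:}
It suffices to treat finite $n$ and then let $n\to\infty$. Let $A\ge\kappa$ be a large constant. Put $m_\lambda=\lceil A\lambda^{-1}\log(1/\lambda)\rceil$, with $m_\lambda=\infty$ if $\lambda=0$. Let $m=\min(n,m_\lambda)$ and $L=\log m$. Then
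\[
\log(m/L)=\Lambda+O(1),\qquad L\le C\Lambda,\qquad\lambda m\le CL .
\]

\emph{The ARMA part.} Let $X^+(z)=\sum_{t\ge1}X(t)z^t$ as a formal power series, and define $X_0^+$ and $Y^+$ in the same way. Since $\Phi(B)X=\Theta(B)X_0$,
\[
\Phi X^+-\Theta X_0^+=\sum_{i=1}^{p\vee q}\zeta_iz^i,
\]
where each $\zeta_i$ is a fixed linear combination of finitely many $X(t)$ and $X_0(t)$ with $t\le0$. Hence
\begin{equation}\label{arma}
(1-e^{-\lambda}z)^d\,\frac\Phi\Theta\,X^+=Y^++\sum_i\zeta_iw_i,\qquad w_i=\frac{z^i(1-e^{-\lambda}z)^d}{\Theta}.
\end{equation}
The operator on the left acts on the first $n$ coefficients as a triangular matrix with unit diagonal. So it preserves their entropy. The first $n$ coefficients of $w_i$ have $\ell^1$ norm at most $m^C$. The scale of $\zeta_i$ is bounded if $d<1-1/\alpha$, and is at most $\lambda^{-C}$ otherwise. By Lemma \ref{info}(b), up to an error allowed in \eqref{maineq}, $I_n(\lambda)$ equals $\cI(R)$ with
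\[
R(t)=\sum_{s\ge0}K(t,s)Z(-s),\qquad1\le t\le n .
\]
By Lemma \ref{core}, it remains to remove the entries of $K$ outside $\{t\le m,\ s<2m\}$.

\emph{The case $m=m_\lambda$.} These entries have $t+s\ge m_\lambda$, so
\[
|K(t,s)|\le C\lambda^{A/2}(t+s)^{2|d|}e^{-\lambda(t+s)/2}.
\]
If $A$ is large, they satisfy $\sum_t(\sum_s|K(t,s)|^\alpha)^{1/2}\le C$. By Lemma \ref{info}(a) and \eqref{logmom}, removing them changes $\cI$ by $O(1)$.

\emph{The case $m=n$.} For $t\le m$ and $s\ge2m$ write
\begin{equation}\label{geom}
\frac1{t+s}=\sum_{j=0}^{J-1}\frac{(-t)^j}{s^{j+1}}+\frac{(-t/s)^J}{t+s}.
\end{equation}
The $j$th term contributes $\tilde\zeta_j\tilde w_j$ to $R$, where
\[
\tilde w_j(t)=u(t)e^{-\lambda t}\Big(\frac{-t}m\Big)^j,\qquad \tilde\zeta_j=\sum_{s\ge2m}\frac{v(s)e^{-\lambda s}}s\Big(\frac ms\Big)^jZ(-s).
\]
We have $\|\tilde w_j\|_1\le m^C$. The scale of $\tilde\zeta_j$ is at most $m^C$, uniformly in $j>d-1+1/\alpha$. There are no other $j$ if $d<1-1/\alpha$. Otherwise there is a bounded number of them, each with scale at most $\lambda^{-C}$.

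The last term of \eqref{geom} contributes to each $R(t)$ a variable of scale at most $m^C2^{-J}$. Take $J=\lceil C'L\rceil$ with $C'$ large. By Lemma \ref{info}(a), removing this term changes $\cI$ by $O(1)$. By Lemma \ref{info}(b), removing the other $J$ terms changes it by $O(L^2)$, plus $O(\log(1/\lambda))$ if $d\ge1-1/\alpha$.
\hfill$\Box$

\medskip
{\it Proof of Theorem \ref{gap}:}
Keep $m_\lambda$ as above, so that $k\le m_\lambda$, and let $n\ge2m_\lambda$. Since $X$ and $Z$ have the same past,
\[
I\big(\{X(t)\}_{t\le-k};X(1),\dots,X(n)\big)=I_n(\lambda)-\cI(R_k),
\]
where $R_k+\bZ$ consists of the first $n$ coefficients in \eqref{arma}, computed with $Z(-s)=0$ for all $s\ge k$.

As in the previous proof, removing the ARMA terms from $R_k$ changes $\cI$ by $O(\log(1/\lambda))$, and removing the rows $t>2m_\lambda$ changes it by $O(1)$. On the rows $2k<t\le2m_\lambda$ use \eqref{geom} with $t$ and $s$ exchanged and with $J=\lceil C'\log(1/\lambda)\rceil$. Each of the $J$ terms has the form $\zeta w$, where the product of $\|w\|_1$ and the scale of $\zeta$ is at most $\lambda^{-C}$. The remainder has scale at most $\lambda^{-C}2^{-J}$ in each row. So removing these rows changes $\cI$ by $O(\log^2(1/\lambda))$.

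What is left is the section $t\le2k$, $s<k$. Since $\lambda k\le C\log k$, Lemma \ref{core} applies with $m=k$ and gives
\[
\cI(R_k)=c_\alpha\log^3(k/\log k)+O(\log^2(1/\lambda)).
\]
Let $n\to\infty$ and use Theorem \ref{main}.
\hfill$\Box$

\medskip
{\it Proof of Lemma \ref{blaschke}:}
Let $\nu(dy)=|\cN'(y)|\,dy$ on $(0,\xi)$, and let $G(x)=\int g(\log(x/y))\,\nu(dy)$. In the variable $\log y$, the density of $\nu$ is at most $\xi/\pi$ and tends to $\xi/\pi$ as $y\to0$. Hence $G(0+)=(\xi/\pi)\int g=\pi\xi/2$. The Hilbert transform of the semicircle density gives
\[
G'(x)=-\frac1{\pi x}\,{\rm p.v.}\!\int_{-\xi}^\xi\frac{\sqrt{\xi^2-y^2}}{x-y}\,dy=-1+\sqrt{(1-\xi^2/x^2)_+}\,.
\]
Therefore
\begin{equation}\label{potential}
x+G(x)=\pi\xi/2+\Psi(x),\qquad x>0 .
\end{equation}

Fix $x>0$ and put $\phi(y)=g(\log(x/y))$, so that $-\log|\cB(x)|=\sum_j\phi(y_j)$. Let $M=g(1/(2\xi))=O(\log L)$ and $\phi^*=\min(\phi,M)$. The bound on the density of $\nu$ gives $\int(\phi-\phi^*)\,d\nu=O(\log L)$. The function $\phi^*$ is unimodal, so its total variation is at most $2M$. The interval $\{j\le\cN<j+1\}$ has $\nu$-measure one and contains $y_j$. Hence
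\[
\Big|\sum_j\phi^*(y_j)-\int_{\{1\le\cN<r+1\}}\phi^*\,d\nu\Big|\le2M .
\]

In particular $\sum_j\phi^*(y_j)\le G(x)+2M$. Under the hypothesis of (b), $\phi=\phi^*$ at all nodes, and (b) follows from \eqref{potential}. For $x=y_j$ we have $2y_j|\cB'(y_j)|=\exp(-\sum_{i\ne j}\phi^*(y_i))$, and (c) follows in the same way.

Now let $x\ge\lambda^\eta$. The complement of $\{1\le\cN<r+1\}$ in $(0,\xi)$ consists of $(0,\lambda^{2\eta})$ and a set of $\nu$-measure at most $2$. The integral of $\phi^*$ over it is at most $(\xi/\pi)\int_{\eta L}^\infty g+2M=O(\log L)$. Thus $\sum_j\phi(y_j)\ge G(x)-C\log L$, which gives (a).
\hfill$\Box$

\medskip
{\it Proof of Theorem \ref{cutoff}:}
We first take $p=q=0$. Then the future is generated by $Y(t)=Z(t)+R(t)$, $t\ge1$, where $R(t)=\sum_sK(t,s)Z(-s)$. The past is generated by $Z(-s)$, $s\ge k$. Note that $\cB(-x)=1/\cB(x)$, that $|\cB|\le1$ on $[0,\infty)$, and that $e^{\pi\xi}=\lambda^{-\pi a}$. Each window $W_j$ contains at least $c\lambda^{2\eta-1}/L$ points of $\lambda\mathbb Z$.

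\emph{Part (a), Step 1: a linear form that depends mostly on the remote past.} Let $a_0=(1-\epsilon)\kappa/\pi$, so that $\lambda k\le a_0L$. Choose $a_0<a_1<a<\kappa/\pi$. Then choose $\eta\in(0,1/4)$ and positive integers $P,Q$, in this order, with
\[
2(|d|+1)\eta<\kappa-\pi a,\qquad\eta(P+d)>\kappa,\qquad Q>\max(P,\,2C_0+1/\alpha).
\]
Pick nodes $y_j=\lambda t_j\in W_j$ with integers $t_j$. Let $z_1,\dots,z_Q$ be the $Q$ nodes nearest to $a_1L$. They lie within distance $O(1)$ of $a_1L$, because $|\cN'|\asymp1$ there. Put
\[
F(y)=\frac{y^P\,\cB(y)}{\prod_{i=1}^Q(y-z_i)}=\sum_{j=1}^r\frac{c_j}{y+y_j}.
\]
The second equality holds because $F$ vanishes at infinity and its only poles are simple poles at the $-y_j$. The residue of $\cB$ at $-y_j$ is $-1/\cB'(y_j)$. So Lemma \ref{blaschke}(c) gives $|c_j|e^{y_j}\le L^Ce^{\pi\xi/2}$. By \eqref{cauchy},
\begin{equation}\label{form}
\sum_j\frac{c_je^{y_j}}{\lambda u(t_j)}R(t_j)=\sum_{s\ge1}\psi(s)Z(-s),\qquad\psi(s)=v(s)e^{-\lambda s}F(\lambda s).
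\end{equation}

Let $\sigma$ be the scale of the part of this sum with $s\ge k$, and let $\sigma_0=\lambda^{-d-1/\alpha}e^{-\pi\xi/2}$. Between two adjacent points $z_i$ there is an interval of length at least $c$ on which Lemma \ref{blaschke}(b) applies. The denominator of $F$ is bounded on it. Hence
\[
\sigma\ge c\,\sigma_0L^{P+d-C_0}.
\]
For $0\le y\le a_0L$ the denominator of $F$ is at least $cL^Q$ in absolute value. By Lemma \ref{blaschke}(a), the terms with $\lambda^\eta\le\lambda s\le a_0L$ have total scale at most $C\sigma_0L^{P+d+C_0-Q+1/\alpha}=o(\sigma)$. The terms with $\lambda s<\lambda^\eta$ have total scale at most $C\lambda^{-d-1/\alpha+\eta(P+d)}\le C\sigma_0\lambda^{\kappa/2}=o(\sigma)$. So the sum \eqref{form} equals $\sigma(V+o_p(1))$, where
\[
V=\sigma^{-1}\sum_{s\ge k}\psi(s)Z(-s)
\]
is a function of the past and has scale one.

\emph{Part (a), Step 2: reading this form from the future.} Let $D$ be a large integer and $M=\lfloor\lambda^{3\eta-1}\rfloor$. For $t=t_j$ and integers $l\in[M,M+M/D)$ put
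\[
Y_l=\sum_{i=1}^D(-1)^{i-1}\binom DiY(t+il).
\]
Let $\hat R(t)$ be a median of the $Y_l$. We have $Y_l=R(t)-\delta_l+Z_l$, where
\[
\delta_l=\sum_{i=0}^D(-1)^i\binom DiR(t+il)
\]
and $Z_l$ is formed from $Z$ as $Y_l$ is from $Y$.

The products $il$ are all distinct. So the $Z_l$ are i.i.d.\ with a fixed even, positive and continuous density. By Hoeffding's inequality, their median exceeds $\frac12\lambda^{1/2-2\eta}$ in absolute value with probability at most $2\exp(-c\lambda^{-\eta})$.

The function $K(\cdot,s)$ is analytic within distance $t/2$ of $[t,2t]$, and it is bounded there by $Ct^{-d-1}(1+s)^de^{-\lambda s}$. Since $M/t\le\lambda^\eta$, Cauchy's estimate for the $D$th derivative gives
\[
|\delta_l|\le C\lambda^{\eta D}\,t^{-d-1}\sum_{s\ge0}(1+s)^de^{-\lambda s}|Z(-s)| .
\]
Taking moments of order $\alpha/2$ of the last sum, we see that the maximum of $|\delta_l|$ over $l$ and $j$ is $O_p(\lambda^{\eta D-C})$, with an exponent $C$ that does not depend on $D$. Fix $D$ so large that this is $o_p(\lambda)$. With probability tending to one we then have
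\[
\max_j|\hat R(t_j)-R(t_j)|\le\lambda^{1/2-2\eta}.
\]

Let $\sigma\hat V$ be the left side of \eqref{form} with $\hat R$ in place of $R$. It is a function of the future. Since $1/|u(t_j)|\le L^C\lambda^{-d-2|d|\eta}$, on the last event the replacement changes \eqref{form} by at most
\[
L^Ce^{\pi\xi/2}\lambda^{-d-1/2-2(|d|+1)\eta}=L^C\sigma_0\,\lambda^{\kappa-\pi a-2(|d|+1)\eta}=o(\sigma).
\]
Thus $\hat V-V\fp0$.

The variables $V$ are symmetric, and they are tight by \eqref{tail}. By \eqref{aff} and the inequality $\prod(1+x_s)\ge1+\sum x_s$, we have $|\E e^{iyV}|\le(1+|y|^\alpha)^{-\gamma}$. So no subsequential limit law of $V$ has an atom. The events $\{V>0\}$ and $\{\hat V>0\}$ now show that $\mathsf a_k\to1/4$. For fixed $x>0$, the event $\{|V-\hat V|\le x\}$ has probability tending to one under the joint law. Under the product law, the upper limit of its probability tends to zero with $x$. Hence $\mathsf b_k\to1$.

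\emph{Part (b), Step 1: large innovations in the gap.} We shall absorb the effect of the past by slightly changing some large innovations inside the gap. Let $a=\kappa/\pi$ and $a_0=(1+\epsilon)a$, so that $e^{-\pi\xi}=\lambda^\kappa$ and $\lambda k\ge a_0L$. The ratio $\Psi(y)/y$ is nondecreasing and depends only on $y/\xi$. So there is $\theta>0$, depending only on $a$ and $\epsilon$, such that
\begin{equation}\label{gain}
e^{-\Psi(y)}\le\lambda^\theta e^{-\theta y},\qquad y\ge a_0L .
\end{equation}
Choose $\eta\in(0,1/4)$ with $(2|d|+3/\alpha)\eta<\theta$, and an integer $P\ge\max(2|d|,\kappa/\eta)$. Add the windows $W_{r+i}=[\xi+2i,\xi+2i+1]$, $1\le i\le P$. For small $\lambda$ all windows lie below $a_0L-1$.

Put $N=\lambda^{-(1-3\eta)/\alpha}$. By Assumption 1, $f(x)\ge cN^{-\alpha}\cdot N^{-1}f(x/N)$ for all $x$. We may therefore generate the innovations $Z(-s)$, $0\le s<k$, as follows. Mark each $s$ independently with probability $cN^{-\alpha}=c\lambda^{1-3\eta}$. At a marked site let $Z(-s)/N$ have density $f$. At an unmarked site use the other component of the mixture.

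With probability at least $1-CL^2\exp(-c\lambda^{-\eta}/L)$, every window $W_j$, $j\le r+P$, contains a point $y_j=\lambda s_j$ with $s_j$ marked. Condition on such a set of marks, and take the first such point in each window. The bounds below are uniform over these sets.

\emph{Part (b), Step 2: interpolation.} Now put
\[
F(z)=\cB(z)\prod_{i=1}^P\frac{z-y_{r+i}}z .
\]
Comparing poles and residues in $x$ gives the identity
\[
\frac1{x+y}=\sum_{j=1}^{r+P}\frac{F(y)}{F'(y_j)(y-y_j)}\,\frac1{x+y_j}+\frac{F(y)}{F(-x)}\,\frac1{x+y}.
\]
With $x=\lambda t$, $y=\lambda s$ and $s\ge k$, it becomes
\begin{equation}\label{interp}
K(t,s)=\sum_jc_j(s)K(t,s_j)+E(t,s),
\end{equation}
where
\[
c_j(s)=\frac{v(s)e^{-y}F(y)}{v(s_j)e^{-y_j}F'(y_j)(y-y_j)},\qquad E(t,s)=K(t,s)\frac{F(y)}{F(-x)} .
\]
We have the three bounds
\begin{align*}
e^{-y}|F(y)|&\le L^C\lambda^{\kappa/2+\theta}e^{-\theta y},&&y\ge a_0L,\\
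e^{-y_j}|F'(y_j)|&\ge L^{-C}\lambda^{\kappa/2},&&j\le r+P,\\
e^{-x}/|F(-x)|&\le L^C\lambda^{\kappa/2}\min(1,x)^{P/2}e^{-\Psi(x)},&&x>0 .
\end{align*}
The first follows from Lemma \ref{blaschke}(a) and \eqref{gain}. The second follows from Lemma \ref{blaschke}(c) for $j\le r$. For $j>r$ it follows from Lemma \ref{blaschke}(b) and $\Psi(y_j)\le2P+1$. For the third, note that $1/|F(-x)|\le|\cB(x)|\min(1,x)^P$. Then use Lemma \ref{blaschke}(a) if $x\ge\lambda^\eta$, and use $x^{P/2}\le\lambda^{\kappa/2}$ otherwise.

Put
\[
\zeta_j=\sum_{s\ge k}c_j(s)Z(-s),\qquad e(t)=\sum_{s\ge k}E(t,s)Z(-s).
\]
Since $|v(s)/v(s_j)|\le L^C\lambda^{-2|d|\eta}y^d$, the first two bounds show that $\zeta_j/N$ has scale at most $L^C\lambda^{\theta-(2|d|+3/\alpha)\eta}$. There are $O(L^2)$ indices $j$. So \eqref{tail} gives $\sum_j\zeta_j^2/N^2\fp0$.

Next, $|K(t,s)|\le C\lambda x^{-d}y^de^{-x-y}$ for $s\ge k$. Also, by \eqref{gain} and $P\ge2|d|$,
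\[
\sum_{t\ge1}x^{-2d}\min(1,x)^Pe^{-2\Psi(x)}\le L^C/\lambda .
\]
The first and third bounds therefore give
\[
\|E(\cdot,s)\|_2\le L^C\lambda^{1/2+\kappa+\theta}y^de^{-\theta y}=L^C\lambda^{1/\alpha+\theta}y^de^{-\theta y}.
\]
As an $\ell^2$-valued variable, $e$ thus has scale at most $L^C\lambda^\theta$. By \eqref{tail}, $\|e\|_2\fp0$.

\emph{Part (b), Step 3: conclusion.} Let $Y^\circ(t)=Z(t)+\sum_{s<k}K(t,s)Z(-s)$. This sequence is independent of the past. By \eqref{interp}, $Y$ is obtained from $Y^\circ$ by adding $e(t)$ to each $Z(t)$, $t\ge1$, and $\zeta_j$ to each $Z(-s_j)$.

Given the marks and the past, these shifts are constants. The remaining innovations are conditionally independent, and each $Z(t)$ and each $Z(-s_j)/N$ has density $f$. By \eqref{KL} and Pinsker's inequality, the conditional laws of $Y$ and $Y^\circ$ are at total variation distance at most
\[
C\Big(\|e\|_2^2+\sum_j\zeta_j^2/N^2\Big)^{1/2}\fp0 .
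\]
So the joint law of the past and $Y$ is at distance $o(1)$ from a product law. Its distance from the product of its own marginals is at most twice as large. Hence $\mathsf b_k\to0$, and also $\mathsf a_k\to0$.

\emph{General $p$ and $q$.} Let $n_1=\lceil\lambda^{-1/2}\rceil$. Since $n_1=o(k_*)$ and $\epsilon$ is arbitrary, we may move the start of the future by $n_1$ steps. The coefficients of $\Phi/\Theta$ and $\Theta/\Phi$ decay exponentially. The scales of $X(t)$ and $X_0(t)$, and the $\ell^1$ norm of the filter $(1-e^{-\lambda}B)^d$, are at most $\lambda^{-C}$.

For (a), compute $X_0(t)=\Phi(B)\Theta(B)^{-1}X(t)$, $t\ge1$, with $X(s)$ replaced by zero for $s\le-n_1$, and then compute $Y$ from the result. This gives a function $\tilde Y$ of $\{X(t)\}_{t>-n_1}$ with
\[
\|\tilde Y-Y\|_1=O_p(\lambda^{-C}e^{-cn_1})=o_p(\lambda).
\]
Using $\tilde Y$ in place of $Y$ changes all the medians $\hat R(t_j)$ by $o_p(\lambda)$, uniformly in $j$. So the proof of (a) applies.

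For (b), let $e_0(t)$ be the contribution of $\{X_0(s)\}_{s\le0}$ to $X(t)=\Theta(B)\Phi(B)^{-1}X_0(t)$. Apply the filter $(1-e^{-\lambda}B)^d\Phi(B)\Theta(B)^{-1}$ to the sequence $e_0(t)1\{t>n_1\}$, and call the result $e_1$. Then $\{X(t)\}_{t>n_1}$ is a function of $Y+e_1$. The sequence $e_1$ depends only on $\{Z(t)\}_{t\le0}$, and $\|e_1\|_1=O_p(\lambda^{-C}e^{-cn_1})$. By \eqref{KL} and Pinsker's inequality, replacing $Y$ with $Y+e_1$ changes its joint law with $\{Z(t)\}_{t\le0}$ by $o(1)$ in total variation. So (b) follows from the case $p=q=0$.
\hfill$\Box$

\medskip
{\it Proof of Corollary \ref{corforecast}:}
(a) By stationarity, $\varepsilon_n$ is nonincreasing in $n$. Write $\Lambda_n$ for the value of $\Lambda$ at length $n$. Since $\Lambda_n-\Lambda_{\lfloor n/2\rfloor}\le C$, Theorem \ref{main} gives
\[
\tfrac n2\,\varepsilon_n\le I_n-I_{\lfloor n/2\rfloor}\le C\log^2n .
\]
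Let $A>3$ be an integer, $n\ge A$ and $\lambda\le(An)^{-1}\log n$. Then $\Lambda_{An}-\Lambda_n\ge\log(A/3)$. For large $n$, both $\Lambda_n$ and $\Lambda_{An}$ lie between $\frac12\log n$ and $2\log n$. Therefore
\[
An\,\varepsilon_n\ge I_{An}-I_n\ge\big(\tfrac34c_\alpha\log(A/3)-C\big)\log^2n ,
\]
where $C$ does not depend on $A$. Choose $A$ so that the bracket is positive.

(b) Let $\hat X=X(1)-Z(1)$, and let $f_n$ be the conditional density of $X(1)$ given $X(-n+1),\dots,X(0)$. Then
\[
\E D\big(f(\cdot-\hat X)\,\|\,f_n\big)=\varepsilon_n(0)\to0 .
\]
By Pinsker's inequality and the positivity of $f$, the median of $f_n$ converges in probability to $\hat X$. So $\hat X$ is a.s.\ a function of $\{X(s)\}_{s\le0}$, and $Z(1)=X(1)-\hat X$.
\hfill$\Box$

\end{document}
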